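# Distributed Lagrangian Methods at Non-Isolated Minimizers: A Sharp Threshold and the Dynamics Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matei and Baras obtained distributed algorithms for equality constrained optimization by applying a first-order augmented Lagrangian method and the method of multipliers to a lifted problem. They proved local convergence to isolated minimizers. We ask what these algorithms do when the minimizers form a manifold, as happens under a continuous symmetry. The answer depends on the speed $\beta$ at which the multiplier of the lifted problem varies along that manifold. The first-order method converges locally if $\beta<1$. If $\beta>1$ it is unstable for every penalty and every step-size, and for large penalties it follows an explicit pursuit–evasion system. The method of multipliers cannot converge if $\beta>0$, whatever the penalty sequence. With global inner minimization and large penalties, its multiplier jumps at each step to the farthest optimal multiplier. For problems with a phase symmetry, on which both centralized methods work, we determine the motion of the agents. Under the first method they circle the solution set at a speed proportional to $\sqrt{\beta^2-1}$. Under the second they jump by half a turn at each step.

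## I. Introduction

A standard way to distribute an optimization problem is to give each agent a copy of the decision vector and to constrain neighboring copies to agree. Matei and Baras [1] did this for non-convex problems in which each agent has a private cost and a private equality constraint. They showed that two classical methods [2], applied to the lifted problem, converge locally under the same second-order sufficient condition as in the centralized case. Under that condition alone, the method of multipliers is known to converge superlinearly when the penalty tends to infinity [3]. An asynchronous version is studied in [4].

The second-order sufficient condition forces the minimizer to be isolated. It therefore excludes beamforming and phase retrieval problems, in which a solution can be multiplied by any unit complex number. Less is known about non-isolated minimizers. For problems without local constraints, Yi et al. [5] prove linear convergence of a primal–dual method under the Polyak–Łojasiewicz condition, with gains that they note are only sufficient. A related method is shown in [6] to avoid strict saddle points.

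On the negative side, a multiplier that gives a global saddle point of the augmented Lagrangian must be common to all global minimizers [7]. The closest earlier results are two examples in which there is no such multiplier. In that of Wang, Yin and Zeng [8, Proposition 1], the method of multipliers diverges for bounded penalties. In that of Dolgopolik [9], it oscillates between two solutions while the penalty tends to infinity.

In this paper we ask whether the lifting still preserves convergence when the minimizers form a manifold, and what the algorithms do if it does not. The lifting adds edge multipliers, and these can vary along the manifold even when the centralized multiplier is constant. Table I gives the consequences in terms of the rate of variation $\beta$. To our knowledge the threshold $\beta=1$, the dynamics above it, and the general farthest-point law are new.

**Table I.** Behavior near the solution set.

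| Solution set | First-order method | Method of multipliers | Reference |
|---|---|---|---|
| one point | converges | converges | [1], [3] |
| manifold, constant multiplier | converges | multipliers converge | Theorems 5.1, 6.1 |
| manifold, $0<\beta<1$ | converges | does not converge | Theorems 5.1, 6.1, 6.2 |
| manifold, $\beta>1$ | unstable for all parameters | does not converge | Theorems 5.1, 5.2, 6.1, 6.2 |

Several of our tools are borrowed. The step from instability to a null set of convergent runs follows [10]. The slow–fast reduction is in the spirit of [11], although we prove the needed estimates directly. The value expansion behind Theorem 6.2 is of a type standard in sensitivity analysis [12]. Spontaneous rotation along a symmetry orbit is also known in the physics of non-reciprocal systems [13].

Section II describes the problem, and Section III presents the algorithms and the number $\beta$. Section IV studies the multipliers of the lifted problem. Sections V and VI analyze the two methods. The longer proofs are in the Appendix.

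*Notations and definitions:* $A'$ is the transpose of $A$, $A^H$ its conjugate transpose and $A^+$ its pseudoinverse. Norms are Euclidean or induced, and $\|x-Q\|$ is the distance from $x$ to a set $Q$. The vector of ones is $\mathbf 1$. A *run* is a sequence generated by an algorithm. The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line but never depend on penalties, step-sizes, the iteration index or the run.

## II. Problem description

### A. Communication model

There are $N$ agents on a connected undirected graph. Each ordered pair $(i,j)$ of neighbors has a weight $s_{ij}>0$. The incidence matrix $S$ has one row for each such pair, with $s_{ij}$ in column $i$, $-s_{ij}$ in column $j$, and zeros elsewhere. Put $L=S'S$, $\mathbf S=S\otimes I_n$ and $\mathbf L=L\otimes I_n$. Then $\mathrm{Null}(\mathbf S)=\{\mathbf 1\otimes x: x\in\mathbb R^n\}$.

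### B. Optimization model

Agent $i$ knows two $C^\infty$ functions $f_i,h_i:\mathbb R^n\to\mathbb R$. The agents wish to solve
$$(\mathrm P_1)\qquad \min_x\ f(x)=\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h(x)=(h_1(x),\dots,h_N(x))'=0 .$$
Nothing below changes if some of the constraints are absent. The following assumption holds throughout.

**Assumption 2.1.** $\mathcal M\subset\mathbb R^n$ is a compact smooth submanifold without boundary, not necessarily connected, consisting of local minimizers of $(\mathrm P_1)$. At each $x\in\mathcal M$:

(a) The gradients $\nabla h_i(x)$ are linearly independent. We denote the Lagrange multiplier by $\psi(x)$.

(b) With $H_i(x)=\nabla^2f_i(x)+\psi_i(x)\nabla^2h_i(x)$, we have $v'\sum_iH_i(x)v>0$ for every nonzero $v\in\mathrm{Null}(\nabla h(x)')$ orthogonal to the tangent space $T_x\mathcal M$.

This is the Morse–Bott condition. When $\mathcal M$ is a point, it is the second-order condition of [1]. The corollaries concern the following special case.

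**Assumption 2.2 (phase symmetry).** All $f_i$ and $h_i$ are invariant under the rotations $Q_\theta=\exp(\theta\Xi)$, where $\Xi'=-\Xi$ and $\Xi^3=-\Xi$. Moreover $\mathcal M=\{Q_\theta x^*:\theta\in\mathbb R\}$ with $\Xi x^*\ne0$.

This covers multiplication by $e^{\mathrm i\theta}$ on $\mathbb C^{n/2}$, as well as rotations about an axis.

## III. Main results

### A. Distributed algorithms

For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{nN}$ let
$$F(\mathbf x)=\sum_if_i(x_i),\qquad G(\mathbf x)=\big(h_1(x_1),\dots,h_N(x_N),\,\mathbf S\mathbf x\big),$$
$$\mathcal L_c(\mathbf x,\eta)=F(\mathbf x)+\eta'G(\mathbf x)+\frac c2\|G(\mathbf x)\|^2,\qquad \mathcal L=\mathcal L_0 .$$
The multiplier is $\eta=(\mu,\lambda)$. In the algorithms below, the component of $\lambda$ in $\mathrm{Null}(\mathbf S')$ never changes and affects nothing. We therefore take $\eta$ in $E=\mathbb R^N\times\mathrm{Range}(\mathbf S)$, where $G$ takes its values.

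In vector form, Algorithm $(\mathrm A_2)$ of [1] is
$$\mathbf x_{k+1}=\mathbf x_k-\alpha\nabla_{\mathbf x}\mathcal L_c(\mathbf x_k,\eta_k),\qquad \eta_{k+1}=\eta_k+\alpha G(\mathbf x_k).\tag{1}$$
Algorithm $(\mathrm A_1)$ is the case $c=0$. Algorithm $(\mathrm A_3)$, the method of multipliers, is
$$\mathbf x_{k+1}\text{ is a local minimizer of }\mathcal L_{c_k}(\cdot,\eta_k),\qquad \eta_{k+1}=\eta_k+c_kG(\mathbf x_{k+1}).\tag{2}$$
As in the convergence theorems of [1], the inner problem in (2) is solved exactly.

For $x\in\mathcal M$ let $g_i(x)=\nabla f_i(x)+\psi_i(x)\nabla h_i(x)$ and $g=(g_1,\dots,g_N)$. These local gradients sum to zero. With $D$ denoting the derivative along $\mathcal M$, define $\beta(x)\ge0$ by
$$\beta(x)^2=\frac1N\max_{v\in T_x\mathcal M,\ \|v\|\le1}\Big(\|D\psi(x)v\|^2+(Dg(x)v)'\,\mathbf L^+\,(Dg(x)v)\Big).\tag{3}$$
Under Assumption 2.2 this is the constant
$$\beta=\frac{\rho}{\sqrt N\,\|\Xi x^*\|},\qquad \rho^2=\sum_{i,j}[L^+]_{ij}\,(\Xi g_i(x^*))'(\Xi g_j(x^*)).\tag{4}$$
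We show that the critical value of $\beta$ is $1$ for $(\mathrm A_2)$ and $0$ for $(\mathrm A_3)$. The borderline case $\beta=1$ of $(\mathrm A_2)$ is not decided here.

### B. Considerations on the distributed algorithms

The failure occurs even with identical, strongly convex costs. Take $N=2$, $n=3$, $s_{12}=s_{21}=1$, $\gamma>0$ and
$$f_1=f_2=\tfrac\gamma2\|x\|^2,\qquad h_1=\tfrac12\big((x^{(1)})^2+(x^{(2)})^2-1\big),\qquad h_2=x^{(3)} .$$
Both assumptions hold, with $\mathcal M$ the feasible circle. Here $\psi=(-2\gamma,0)$ and $g_2(x)=-g_1(x)=\gamma x$, so $\beta=\gamma/2$. Thus $(\mathrm A_3)$ never converges to a solution. For $\gamma>2$, no choice of $c$ and $\alpha$ stabilizes $(\mathrm A_2)$.

The penalty does not appear in (3), but the weights do. Replacing $G$ by $\sqrt\vartheta\,G$ divides $\beta$ by $\sqrt\vartheta$. After rescaling $\eta$ and $c$, this is the same as using the step-size $\vartheta\alpha$ in the multiplier update. Hence $\vartheta=\beta^2$ is the exact local threshold for the dual gain, for which [5] gives sufficient conditions.

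## IV. The multipliers of the equivalent optimization problem

The lifted problem $(\mathrm P_2)$ is to minimize $F$ subject to $G=0$. Let $\mathbf M=\{\mathbf 1\otimes x:x\in\mathcal M\}$. For $\xi=\mathbf 1\otimes x\in\mathbf M$ we write $\beta(\xi)=\beta(x)$ and $\mathbf H(\xi)=\mathrm{diag}(H_i(x))$, and $P(\xi)$ is the orthogonal projector onto $T_\xi\mathbf M$. Let $B(\mathbf x)=\nabla G(\mathbf x)$, viewed as a map from $E$ to $\mathbb R^{nN}$. Omitted arguments are $\xi$.

**Proposition 4.1.**

(a) $B(\xi)$ is injective. The unique $y(\xi)\in E$ with $\nabla_{\mathbf x}\mathcal L(\xi,y(\xi))=0$ is $y(\xi)=(\psi(x),-\mathbf S\mathbf L^+g(x))$.

(b) The map $W(\xi)=Dy(\xi)P(\xi)$ satisfies $\|W\|=\beta$ and
$$\mathbf HP=-BW,\qquad B'P=0.\tag{5}$$
In particular, $\beta(x)=0$ if and only if $H_i(x)v=0$ for all $i$ and all $v\in T_x\mathcal M$.

(c) There are $c_1,\sigma>0$ such that $\mathbf H+c_1(BB'+P)\succeq4\sigma I$ on $\mathbf M$.

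(d) Under Assumption 2.2, $\psi$ is constant, $y(\mathbf 1\otimes Q_\theta x^*)$ traces a circle of radius $\rho$ with angle $\theta$, and (4) holds.

*Proof.* (a) Suppose $B(\mu,\lambda)=0$. Summing the $N$ blocks gives $\sum_i\mu_i\nabla h_i(x)=0$, so $\mu=0$. Then $\mathbf S'\lambda=0$, so $\lambda=0$. Since $\sum_ig_i=0$, we have $\mathbf S'\mathbf S\mathbf L^+g=g$, which gives the formula.

(b) The norm is computed from (a), using $\|\mathbf 1\otimes v\|^2=N\|v\|^2$. To get (5), differentiate $\nabla_{\mathbf x}\mathcal L(\xi,y(\xi))=0$ and $G(\xi)=0$ along $\mathbf M$. The last claim follows from (5) and the injectivity of $B$.

(c) By Assumption 2.1(b), $\mathbf H$ is positive definite on the nullspace of the positive semidefinite matrix $BB'+P$. Adding a large multiple of that matrix therefore gives a positive definite matrix [2, Lemma 1.25]. Compactness makes the constants uniform.

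(d) Invariance and uniqueness of $\psi$ give $\psi(Q_\theta x^*)=\psi(x^*)$ and $g_i(Q_\theta x^*)=Q_\theta g_i(x^*)$. So the edge multiplier is $(I\otimes Q_\theta)\lambda^*$, where $\lambda^*=-\mathbf S\mathbf L^+g(x^*)$. Since $Q_\theta=I+\sin\theta\,\Xi+(1-\cos\theta)\Xi^2$, this is a circle of radius $\|(I\otimes\Xi)\lambda^*\|=\rho$. Likewise $\mathbf M$ is a circle of radius $\sqrt N\|\Xi x^*\|$. ∎

Put $Y=y(\mathbf M)$ and $\mathcal K=\{(\xi,y(\xi)):\xi\in\mathbf M\}$. Fix any $R\ge1+\max_{\mathbf M}\|y\|$; constants may depend on $R$. Let $\pi$ be the nearest-point projection onto $\mathbf M$, which is smooth near $\mathbf M$. For $\mathbf x$ near $\mathbf M$ and $w\in E$, set
$$d(\mathbf x,w)=\|\mathbf x-\xi\|+\|w-y(\xi)\|,\qquad \xi=\pi(\mathbf x).$$

**Proposition 4.2.** If $d=d(\mathbf x,w)$ is small enough and $u=\nabla_{\mathbf x}\mathcal L(\mathbf x,w)$, then
$$C^{-1}d\le\|u\|+\|G(\mathbf x)\|\le Cd,\tag{6}$$
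$$Pu+W'G(\mathbf x)=O(d^2),\qquad \mathcal L(\mathbf x,w)=F(\xi)+O(d^2).\tag{7}$$

*Proof.* Let $p=\mathbf x-\xi$ and $q=w-y(\xi)$, so that $Pp=0$. The full gradient of $\mathcal L$ vanishes on $\mathcal K$. This gives the second part of (7), and also
$$u=\mathbf Hp+Bq+O(d^2),\qquad G(\mathbf x)=B'p+O(d^2).$$
If both linear terms vanish, then $p'\mathbf Hp=0$. Hence $p=0$ by Proposition 4.1(c), and then $q=0$. This injectivity and compactness give (6). By (5), the linear terms cancel in $Pu+W'G(\mathbf x)$. ∎

**Remark 4.1.** The proofs of the theorems below use only the injectivity of $B$, identity (5), Proposition 4.1(c) and Proposition 4.2. They therefore apply also to the centralized algorithms, with $(F,G,y)$ replaced by $(f,h,\psi)$. Under Assumption 2.2 the centralized multiplier is constant, so Theorems 5.1(a) and 6.1(c) apply. In that case every failure described below is caused by the lifting. □

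## V. Convergence analysis of the algorithms based on Lagrangian methods

### A. Supporting results

At a point $(\xi,y(\xi))$ of $\mathcal K$, the Jacobian of (1) is $I-\alpha\mathbf A$, where
$$\mathbf A=\begin{pmatrix}\mathbf H_c&B\\-B'&0\end{pmatrix},\qquad \mathbf H_c=\mathbf H+cBB'.$$
By (5), $\mathbf A$ vanishes on the tangent space $\{(v,Wv):v\in T_\xi\mathbf M\}$ of $\mathcal K$. The next lemma describes the rest of its spectrum. It is proved in Appendix A, as are the two theorems that follow.

**Lemma 5.1.**

(a) Suppose $\beta(\xi)<1$ and $\mathbf H_c$ is positive definite on $\mathrm{Null}(P)$. Then the tangent space of $\mathcal K$ has an $\mathbf A$-invariant complement $\mathcal V$ on which all eigenvalues of $\mathbf A$ have positive real part.

(b) If $\beta(\xi)>1$, then $\mathbf A$ has a negative real eigenvalue for every $c\ge0$.

### B. The threshold – Algorithms $(\mathrm A_1)$ and $(\mathrm A_2)$

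**Theorem 5.1.**

(a) Suppose $\beta(\xi)<1$ and $\mathbf H_c$ is positive definite on $\mathrm{Null}(P)$, as it is for all $c\ge c_1$. Then for all small enough $\alpha>0$, every run of (1) started close enough to $(\xi,y(\xi))$ converges linearly to a point of $\mathcal K$.

(b) If $\beta(\xi)>1$, then for every $c\ge0$ and every $\alpha>0$ the Jacobian of (1) at $(\xi,y(\xi))$ has a real eigenvalue greater than one.

(c) Fix $c\ge0$. For all but countably many $\alpha>0$, the initial points from which $\mathbf x_k$ converges to a point of $\mathbf M$ with $\beta>1$ form a set of Lebesgue measure zero.

### C. Beyond the threshold – Algorithm $(\mathrm A_2)$

For large $c$, the instability does not carry the agents away from the solution set. It makes them move along it. Write $\xi_k=\pi(\mathbf x_k)$ and $r_k=y(\xi_k)-\eta_k$.

**Theorem 5.2.** There are $\bar c,\kappa,\delta>0$, and for each $c\ge\bar c$ an open neighborhood $\mathcal D_c$ of $\mathcal K$, such that the following holds for $0<\alpha\le\kappa/c$ and all runs of (1) started in $\mathcal D_c$.

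(a) For all large $k$ we have $\|\mathbf x_k-\xi_k\|\le C/c$, $\|r_k\|\le2R$, $cG(\mathbf x_k)=r_k+O(1/c)$, and
$$\xi_{k+1}=\xi_k+\frac\alpha c\big(W(\xi_k)'r_k+O(1/c)\big),\qquad \eta_{k+1}=\eta_k+\frac\alpha c\big(r_k+O(1/c)\big).\tag{8}$$

(b) Suppose that $1$ is not a singular value of $W(\xi)$ for any $\xi\in\mathbf M$. Then each run either converges linearly to a point of $\mathcal K$ or satisfies $\limsup_k\|G(\mathbf x_k)\|\ge\delta/c$. If moreover $\beta>1$ on $\mathbf M$, the second alternative holds for almost every initial point.

Iteration (8) is a perturbed Euler scheme for
$$\dot\xi=\operatorname{grad}_{\mathbf M}\tfrac12\|y(\xi)-\eta\|^2,\qquad \dot\eta=y(\xi)-\eta .$$
The multiplier $\eta$ pursues its correct value $y(\xi)$, while $\xi$ moves so as to take that value away from $\eta$. The gap obeys $\dot r=(WW'-I)r$, which explains the threshold. Under phase symmetry the outcome can be computed.

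**Corollary 5.1.** Let Assumption 2.2 hold with $\beta>1$, and write $\xi_k=\mathbf 1\otimes Q_{\theta_k}x^*$. Let $c$ be large enough and $0<\alpha\le\kappa/c$. For almost every initial point in $\mathcal D_c$ there is a fixed sign such that, for all large $k$,
$$\theta_{k+1}-\theta_k=\pm\frac\alpha c\Big(\sqrt{\beta^2-1}+O(1/c)\Big),\qquad c\|G(\mathbf x_k)\|=\rho\sqrt{1-\beta^{-2}}+O(1/c).$$

*Proof.* Identify the linear plane parallel to the circle $Y$ with $\mathbb C$, so that $y=\text{center}+\rho e^{\mathrm i\theta}$. Write $r=\rho(a+\mathrm ib)e^{\mathrm i\theta}+r^\perp$, with $r^\perp$ orthogonal to this plane. The map $WW'$ is $\beta^2$ times the projector onto the direction $\mathrm ie^{\mathrm i\theta}$. In these coordinates (8) is an Euler scheme, with step $\alpha/c$ and an error $O(1/c)$ in the vector field, for
$$\dot\theta=\beta^2b,\qquad \dot a=-a+\beta^2b^2,\qquad \dot b=(\beta^2-1-\beta^2a)b,\qquad \dot r^\perp=-r^\perp .\tag{9}$$
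In particular $\limsup\|r_k^\perp\|\le C/c$.

By Theorem 5.2, almost every run has $\limsup\|r_k\|\ge\delta/2$. If $|b_k|<\varepsilon$ for all large $k$, then $\limsup|a_k|\le\beta^2\varepsilon^2+C/c$. For a small fixed $\varepsilon$ and large $c$ this is a contradiction. So $|b_k|\ge\varepsilon$ for arbitrarily large $k$. By the symmetry $(\theta,b)\mapsto(-\theta,-b)$ of (9), we may assume $b_k\ge\varepsilon$ at such an index. Then $(a_k,b_k)$ lies in a compact subset of $\{b>0\}$ that does not depend on $c$.

In this half-plane the $(a,b)$ system has the single equilibrium $a_*=1-\beta^{-2}$, $b_*=\sqrt{\beta^2-1}/\beta^2$. The function
$$V=\tfrac12(a-a_*)^2+\tfrac12b^2-b_*^2\log b$$
has compact sublevel sets and satisfies $\dot V=-(a-a_*)^2$. By LaSalle's principle the equilibrium attracts the whole half-plane. Its Jacobian has trace $-1$ and positive determinant, so it has a local quadratic Lyapunov function.

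The flow carries our compact set into a small sublevel set of that function in a fixed time. By Gronwall's inequality, so does the perturbed scheme when $c$ is large. From then on the quadratic function decreases geometrically outside a ball of radius $C/c$. Hence eventually $(a_k,b_k)=(a_*,b_*)+O(1/c)$. Finally, $\beta^2b_*=\sqrt{\beta^2-1}$ and $a_*^2+b_*^2=1-\beta^{-2}$. ∎

## VI. Convergence analysis of the algorithm based on the method of multipliers

### A. Supporting results

The next proposition describes one step of (2). It is proved in Appendix B, as are the two theorems that follow.

**Proposition 6.1.** There is a neighborhood $\mathbf U$ of $\mathbf M$ with the following property. Let $c\ge1$ and $\|\eta\|\le R$, and let $\mathbf x\in\mathbf U$ be a local minimizer of $\mathcal L_c(\cdot,\eta)$. Put $\eta_+=\eta+cG(\mathbf x)$ and $\xi=\pi(\mathbf x)$. Then $\|\eta_+\|\le R$ and
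$$d(\mathbf x,\eta_+)\le\frac Cc\|\eta_+-\eta\|,\qquad \|W(\xi)'(\eta_+-\eta)\|\le\frac Cc,\qquad \beta(\xi)^2\le C\Big(\|\eta_+-\eta\|+\frac1c\Big).\tag{10}$$

### B. Method of multipliers – Algorithm $(\mathrm A_3)$

The first theorem holds whichever local minimizer the inner solver returns.

**Theorem 6.1.**

(a) If $\beta(\xi)>0$, there is no run of (2) with $\mathbf x_k\to\xi$, for any sequence of positive penalties, bounded or not.

Moreover, there are $\bar c,\delta>0$ such that every run with $\|\eta_0\|\le R$, and with $c_k\ge\bar c$ and $\mathbf x_{k+1}\in\mathbf U$ for all $k$, has the following properties.

(b) If $\beta>0$ on $\mathbf M$, then $\delta\le c_k\|G(\mathbf x_{k+1})\|\le2R$ for all $k$.

(c) If $Y=\{y^*\}$, then $\|\mathbf x_{k+1}-\mathbf M\|+\|\eta_{k+1}-y^*\|\le(C/c_k)\|\eta_k-y^*\|$, with $C/\bar c<1$.

Part (c) is the classical rate [2], [3], included for comparison. In case (b) the constraint violation has the same order as in the pure penalty method. The second theorem identifies where the multipliers go. Let
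$$\operatorname{far}(\eta)=\max_{y\in Y}\|y-\eta\| .$$

**Theorem 6.2.** Let $\mathbf X$ be a compact neighborhood of $\mathbf M$ such that $\mathbf M$ is the set of minimizers of $F$ on $\mathbf X\cap\{G=0\}$. Suppose $Y$ has more than one point. There are $\bar c$ and $C$ such that, if $\|\eta_0\|\le R$, $c_k\ge\bar c$, and each $\mathbf x_{k+1}$ minimizes $\mathcal L_{c_k}(\cdot,\eta_k)$ over $\mathbf X$, then for all $k$
$$d(\mathbf x_{k+1},\eta_{k+1})\le\frac C{c_k},\qquad \Big|\,\|\eta_{k+1}-\eta_k\|-\operatorname{far}(\eta_k)\Big|\le\frac C{c_k}.\tag{11}$$
If $\sum_k1/c_k<\infty$, then $\|\eta_{k+1}-\eta_k\|$ converges to a limit of at least $\frac12\operatorname{diam}Y$. In that case every limit point of $(\eta_k,\eta_{k+1})$ is a pair of points of $Y$, each of which is a farthest point of $Y$ from the other.

The theorem also covers finitely many isolated minimizers with equal cost, such as the pair $\pm x^*$ in an eigenvector problem. Under phase symmetry, global inner minimization is not needed.

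**Corollary 6.1.** Let Assumption 2.2 hold with $\rho>0$. Consider a run as in Theorem 6.1(b), with $c_k$ non-decreasing and $c_0$ large enough, and write $\pi(\mathbf x_k)=\mathbf 1\otimes Q_{\theta_k}x^*$. Then for $k\ge1$
$$e^{\mathrm i(\theta_{k+1}-\theta_k)}=-1+O(1/c_{k-1}),\qquad c_k\|G(\mathbf x_{k+1})\|=2\rho+O(1/c_{k-1}).$$

*Proof.* By the first inequality in (10), $\eta_k$ is within $C/c_{k-1}$ of the point of $Y$ with angle $\theta_k$. The second inequality then gives $\sin(\theta_{k+1}-\theta_k)=O(1/c_{k-1})$. So the two points of $Y$ are either nearly equal or nearly antipodal. The bound $\|\eta_{k+1}-\eta_k\|\ge\delta$ excludes the first case. ∎

**Remark 6.1.** Suppose $\Xi^2=-I$, as for complex phase symmetry, so that $\rho=\|\lambda^*\|$. By (10) with $\eta=0$, the pure penalty method has disagreement $\|\mathbf S\mathbf x\|\sim\rho/c$ as $c\to\infty$. Algorithm $(\mathrm A_3)$ with $c_k=c$ has disagreement $\sim2\rho/c$. Thus updating the multipliers doubles the disagreement between the agents. □

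## Appendix

### A. Proofs for the algorithms based on Lagrangian methods

**Proof of Lemma 5.1.** (a) Let $\mathcal V=\{(p,q):Pp=W'q\}$. By (5) it contains the range of $\mathbf A$, so it is invariant. Its codimension is $\dim T_\xi\mathbf M$. It meets the tangent space of $\mathcal K$ only at zero, because $v=W'Wv$ forces $v=0$ when $\beta<1$. So it is a complement.

Let $(p,q)\ne0$ be a complex eigenvector in $\mathcal V$ with eigenvalue $\zeta$:
$$\mathbf H_cp+Bq=\zeta p,\qquad -B'p=\zeta q.\tag{12}$$
Pairing with $(p,q)$ and taking real parts gives
$$\operatorname{Re}\zeta\,(\|p\|^2+\|q\|^2)=p^H\mathbf H_cp .$$
Write $p=v+p_\perp$, where $v=Pp=W'q$. By (5) and (12),
$$v^H\mathbf H_cv=0,\qquad p_\perp^H\mathbf H_cv=-(B'p)^HWv=\bar\zeta\,q^HWv=\bar\zeta\,\|v\|^2 .$$
Therefore
$$\operatorname{Re}\zeta\,\big(\|p_\perp\|^2+\|q\|^2-\|v\|^2\big)=p_\perp^H\mathbf H_cp_\perp .$$
Since $\|v\|\le\beta\|q\|$, we get $\operatorname{Re}\zeta>0$ whenever $p_\perp\ne0$.

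Suppose $p_\perp=0$. Then $p=W'q$, so $q\neq0$. Also $B'p=0$, so $\zeta=0$. The first equation in (12) becomes $B(q-Wv)=0$, that is, $q=WW'q$. This is impossible when $\beta<1$.

(b) For $t>0$ consider the symmetric matrix
$$\Pi(t)=tI+\mathbf H+(c+1/t)BB'.$$
Choose a unit tangent vector $v$ with $\|Wv\|=\beta$. Since $B'$ maps onto $E$, there is $b$ with $B'b=Wv$. By (5), $v'\mathbf Hv=0$ and $b'\mathbf Hv=-\beta^2$, so
$$(v+tb)'\,\Pi(t)\,(v+tb)=t(1-\beta^2)+o(t)\qquad(t\to0).$$
Thus $\Pi(t)$ has a negative eigenvalue for small $t$. It is positive definite for large $t$. Hence $\Pi(t)p=0$ for some $t>0$ and $p\neq0$. Then $(p,B'p/t)$ is an eigenvector of $\mathbf A$ with eigenvalue $-t$. ∎

**Proof of Theorem 5.1.** Let $\Psi$ denote the map (1).

(a) By Lemma 5.1(a), for small $\alpha$ the map $I-\alpha\mathbf A$ is a strict contraction on $\mathcal V$ in a suitable norm. Points near $(\xi,y(\xi))$ have smooth coordinates $(s,\nu)\mapsto z(s)+\nu$, where $z(s)$ parametrizes $\mathcal K$ and $\nu\in\mathcal V$. The map $\Psi$ fixes every point $(s,0)$. The mean value theorem in $\nu$ therefore gives, locally,
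$$\|\nu_{k+1}\|\le\omega\|\nu_k\|,\qquad \|s_{k+1}-s_k\|\le K\|\nu_k\|$$
for some $\omega<1$ and $K<\infty$. A run started close enough stays in the coordinate neighborhood and converges linearly.

(b) This follows from Lemma 5.1(b).

(c) If $\mathbf x_k\to\xi\in\mathbf M$, then (1) gives $B(\mathbf x_k)\eta_k\to-\nabla F(\xi)$. By injectivity, $\eta_k\to y(\xi)$.

Suppose $\beta(\xi)>1$. Split the space into the spectral subspaces $E_1\neq\{0\}$ and $E_2$ of the Jacobian, for the eigenvalues of modulus $>1$ and $\le1$. For some $\varepsilon>0$ and suitable norms, the Jacobian expands $E_1$ by at least $1+3\varepsilon$ and $E_2$ by at most $1+\varepsilon$. Use the maximum of the two norms. On a small closed ball about $(\xi,y(\xi))$, the nonlinear part of $\Psi$ is $\varepsilon$-Lipschitz.

Take two points of the ball whose difference $(\Delta_1,\Delta_2)$ satisfies $\|\Delta_1\|\ge\|\Delta_2\|$. The same inequality holds for their images, and $\|\Delta_1\|$ grows by a factor of at least $1+2\varepsilon$. So the closed set of points whose runs never leave the ball meets each translate of $E_1$ at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover the part of $\mathcal K$ where $\beta>1$. Hence every run converging to that part eventually enters one fixed null set $\mathcal Z$.

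On the open set $\Omega=\{\det D\Psi\ne0\}$, the map $\Psi$ is a local diffeomorphism, so preimages of null sets under $\Psi|_\Omega$ are null. Consequently:

$(*)$ The initial points whose runs stay in $\Omega$ and enter $\mathcal Z$ form a null set.

If the complement of $\Omega$ is null, then so is the set of initial points whose runs ever leave $\Omega$, and the claim follows. At each point, $\det D\Psi$ is a polynomial in $\alpha$ of bounded degree that equals $1$ at $\alpha=0$. So each point lies outside $\Omega$ for a bounded number of values of $\alpha$. Within any ball, the measures of these complements therefore have a finite sum over $\alpha$. Only countably many of them can have positive measure. ∎

**Proof of Theorem 5.2.** We take $c\ge1$ and $\kappa\le1$. Put $\tau=\alpha/c$ and
$$G_k=G(\mathbf x_k),\qquad w_k=\eta_k+cG_k,\qquad u_k=\nabla_{\mathbf x}\mathcal L(\mathbf x_k,w_k),\qquad d_k=d(\mathbf x_k,w_k).$$
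Then (1) reads
$$\mathbf x_{k+1}=\mathbf x_k-\alpha u_k,\qquad \eta_{k+1}=(1-\tau)\eta_k+\tau w_k .$$
Let $\mathcal D_c=\{\|\eta_0\|<R,\ d_0<\varepsilon_0\}$, with $\varepsilon_0$ chosen below.

*Step 1: a one-step estimate.* Suppose $\|\eta_k\|\le R$ and $d_k\le\varepsilon$, where $\varepsilon\le1$ is small. Then $\|w_k\|\le R$, $\|\eta_{k+1}\|\le R$ and $\|G_k\|\le2R/c$. Write $B_k=B(\mathbf x_k)$, $P_k=P(\xi_k)$ and
$$\Sigma_k=\nabla^2_{\mathbf{xx}}\mathcal L_c(\mathbf x_k,\eta_k)=\nabla^2_{\mathbf{xx}}\mathcal L(\mathbf x_k,w_k)+cB_kB_k' .$$
The third derivatives of $\mathcal L_c$ are $O(c)$, and $\alpha c\le1$. So Taylor's formula and (6) give
$$u_{k+1}=(I-\alpha\Sigma_k)u_k+O\big(\alpha(\varepsilon\|u_k\|+\|G_k\|)\big).$$
Proposition 4.1(c) and continuity give
$$u_k'\Sigma_ku_k\ge3\sigma\|u_k\|^2+(c-c_1)\|B_k'u_k\|^2-c_1\|P_ku_k\|^2 .$$
Also $\|\Sigma_ku_k\|^2\le C(\|u_k\|^2+c^2\|B_k'u_k\|^2)$. For $c\ge2c_1$ and small $\kappa$ it follows that
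$$\|(I-\alpha\Sigma_k)u_k\|^2\le(1-5\sigma\alpha)\|u_k\|^2+2c_1\alpha\|P_ku_k\|^2 .$$
By (6) and (7), $\|P_ku_k\|\le C(\varepsilon\|u_k\|+\|G_k\|)$. Now apply $\|p+q\|^2\le(1+t)\|p\|^2+(1+1/t)\|q\|^2$ with $t=\sigma\alpha$. For a small fixed $\varepsilon$ we obtain
$$\|u_{k+1}\|^2\le(1-2\sigma\alpha)\|u_k\|^2+C\alpha\|G_k\|^2 .\tag{13}$$

*Step 2: the run stays near $\mathcal K$.* Suppose the hypotheses of Step 1 hold up to index $k$. Then (13) gives
$$\|u_k\|^2\le(1-2\sigma\alpha)^k\|u_0\|^2+C/c^2,$$
so $d_k\le C(d_0+1/c)$ by (6). Since $\alpha c\le1$, one step changes $(\mathbf x_k,w_k)$ by $O(d_k)$. Hence $d_{k+1}\le C(d_0+1/c)\le\varepsilon$, provided $\varepsilon_0$ is small and $\bar c$ is large. By induction, Step 1 applies for all $k$. Thus $d_k\le C/c$ for all large $k$, and from now on we consider only such $k$.

*Step 3: proof of (a).* We have $cG_k=w_k-\eta_k=r_k+O(d_k)$, which gives the second equation in (8). Next, $D\pi(\mathbf x_k)=P_k+O(d_k)$. Using (7) and $cd_k\le C$,
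$$\xi_{k+1}-\xi_k=-\alpha P_ku_k+O(\alpha d_k^2)=\alpha W(\xi_k)'G_k+O(\alpha d_k^2)=\tau\big(W(\xi_k)'r_k+O(d_k)\big).$$
This proves (a).

*Step 4: proof of (b).* Let $Z_k=W(\xi_k)W(\xi_k)'-I$. By hypothesis and compactness, $\|Z_kr\|\ge m\|r\|$ for a constant $m>0$. Since $\|\xi_{k+1}-\xi_k\|^2\le C\alpha^2d_k^2\le C\tau d_k$, Step 3 gives
$$r_{k+1}=r_k+\tau\big(Z_kr_k+O(d_k)\big),\qquad Z_{k+1}=Z_k+O\big(\tau(\|r_k\|+d_k)\big).$$
For large $c$, (6) and $cG_k=r_k+O(d_k)$ imply
$$d_k\le C(\|u_k\|+\|r_k\|/c),\qquad \|G_k\|\le C(\|r_k\|+\|u_k\|)/c.\tag{14}$$

Put $\chi_k=r_k'Z_kr_k-\|u_k\|^2$ and $e_k=\|r_k\|^2+\|u_k\|^2$. Suppose $\limsup_k c\|G_k\|<\delta$. If $\bar c$ is large, then eventually $\|r_k\|\le2\delta$. The last two displays and (13) then give
$$\frac{\chi_{k+1}-\chi_k}{\tau}\ge2m^2\|r_k\|^2+\sigma c\|u_k\|^2-C\|r_k\|\|u_k\|-C(\delta+1/c)\,e_k .$$
For small $\delta$ and large $\bar c$, the right side is at least $m^2e_k$.

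Since $\chi_k$ is bounded, $\sum e_k<\infty$, and so $\chi_k\to0$. The tails $t_k=\sum_{j\ge k}e_j$ satisfy
$$\tau m^2t_k\le-\chi_k\le Ce_k=C(t_k-t_{k+1}).$$
So $t_k$ decays geometrically. By (14), so do $u_k$, $G_k$ and $d_k$. Hence the run converges linearly to a point of $\mathcal K$.

Finally, $\|D\Psi-I\|\le C\alpha c<1$ at every iterate when $\kappa$ is small, so all these runs stay in $\Omega$. If $\beta>1$ on $\mathbf M$, statement $(*)$ shows that the convergent runs start in a null set. ∎

### B. Proofs for the algorithm based on the method of multipliers

**Proof of Proposition 6.1.** The first- and second-order conditions for the inner problem are
$$\nabla F(\mathbf x)+B(\mathbf x)\eta_+=0,\qquad \nabla^2_{\mathbf{xx}}\mathcal L(\mathbf x,\eta_+)+cB(\mathbf x)B(\mathbf x)'\succeq0.\tag{15}$$
Since $B$ is uniformly injective near $\mathbf M$, the first condition gives $\|\eta_+-y(\xi)\|\le C\|\mathbf x-\xi\|$. For small $\mathbf U$ it follows that $\|\eta_+\|\le R$, and that Proposition 4.2 applies with $w=\eta_+$, $u=0$ and $G(\mathbf x)=(\eta_+-\eta)/c$. Then (6) and (7) give the first two inequalities in (10).

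For the third, we may assume $\beta=\beta(\xi)>0$. Write $d=d(\mathbf x,\eta_+)$, and take a unit tangent vector $v$ with $\|Wv\|=\beta$. Since $B(\mathbf x)'v=O(d)$, there is $b=O(d+1/c)$ with
$$B(\mathbf x)'(v+b)=Wv/c .$$
Then $B(\xi)'b=Wv/c+O(d)$, and (5) gives $b'\mathbf Hv=-\beta^2/c+O(d)$. Testing the second condition in (15) on $v+b$ yields
$$0\le2b'\mathbf Hv+b'\mathbf Hb+\frac{\beta^2}c+O(d)=-\frac{\beta^2}c+O(d+c^{-2}).$$
Multiply by $c$ and use the first inequality in (10). ∎

**Proof of Theorem 6.1.** (a) Suppose $\mathbf x_k\to\xi$. The first condition in (15) gives $\eta_k\to y(\xi)$. If $c_k\to\infty$, the third inequality in (10) and the continuity of $\beta$ give $\beta(\xi)=0$.

Otherwise a subsequence of $c_k$ tends to some finite $c\ge0$, and (15) gives $\mathbf H_c\succeq0$. Every tangent vector $v$ has $v'\mathbf H_cv=0$, so $0=\mathbf H_cv=-BWv$. Hence $W=0$, and again $\beta(\xi)=0$.

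(b) By induction, Proposition 6.1 applies at every step. We have $c_k\|G(\mathbf x_{k+1})\|=\|\eta_{k+1}-\eta_k\|\le2R$. The lower bound follows from the third inequality in (10), since $\min_{\mathbf M}\beta>0$.

(c) Let $d=d(\mathbf x_{k+1},\eta_{k+1})$. The first inequality in (10) gives $d\le(C/c_k)(d+\|\eta_k-y^*\|)$. For large $\bar c$, the term in $d$ on the right can be absorbed. ∎

**Proof of Theorem 6.2.** Let $f^*$ be the value of $F$ on $\mathbf M$. Let $\|\eta\|\le R$, and let $\mathbf x$ minimize $\mathcal L_c(\cdot,\eta)$ over $\mathbf X$. From $\mathcal L_c(\mathbf x,\eta)\le f^*$ we get
$$\|G(\mathbf x)\|^2\le C/c,\qquad F(\mathbf x)\le f^*+R\|G(\mathbf x)\| .$$
By compactness, $\|\mathbf x-\mathbf M\|\to0$ as $c\to\infty$, uniformly in $\eta$. So for large $c$ the point $\mathbf x$ lies in $\mathbf U$ and in the interior of $\mathbf X$. Proposition 6.1 then gives $\|\eta_+\|\le R$ and $d(\mathbf x,\eta_+)\le C/c$. By (7),
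$$\mathcal L_c(\mathbf x,\eta)=\mathcal L(\mathbf x,\eta_+)-\frac{\|\eta_+-\eta\|^2}{2c}=f^*-\frac{\|\eta_+-\eta\|^2}{2c}+O(c^{-2}).\tag{16}$$

Now take any $\hat\xi\in\mathbf M$ and put $r=y(\hat\xi)-\eta$. Choose $b=O(1)$ with $B(\hat\xi)'b=r$. For large $c$ the point $\hat{\mathbf x}=\hat\xi+b/c$ lies in $\mathbf X$, and $G(\hat{\mathbf x})=r/c+O(c^{-2})$. Hence
$$\mathcal L_c(\hat{\mathbf x},\eta)=\mathcal L(\hat{\mathbf x},y(\hat\xi))-r'G(\hat{\mathbf x})+\frac c2\|G(\hat{\mathbf x})\|^2=f^*-\frac{\|r\|^2}{2c}+O(c^{-2}).$$
Comparing with (16) and maximizing over $\hat\xi$ gives
$$\|\eta_+-\eta\|^2\ge\operatorname{far}(\eta)^2-C/c .$$
Since $\operatorname{far}(\eta)\ge\frac12\operatorname{diam}Y>0$, this implies $\|\eta_+-\eta\|\ge\operatorname{far}(\eta)-C/c$. The matching upper bound follows from $\|\eta_+-Y\|\le C/c$. Induction on $k$ proves (11).

Let $\Delta_k=\|\eta_{k+1}-\eta_k\|$. For $k\ge2$ the point $\eta_{k-1}$ is within $C/c_{k-2}$ of $Y$, so
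$$\Delta_k\ge\operatorname{far}(\eta_k)-\frac C{c_k}\ge\Delta_{k-1}-\frac C{c_{k-2}}-\frac C{c_k}.$$
If $\sum1/c_k<\infty$, the bounded sequence $\Delta_k$ has summable decreases. It therefore converges to a limit $\Delta$, and $\Delta\ge\frac12\operatorname{diam}Y$ by (11). Let $(y_1,y_2)$ be a limit point of $(\eta_k,\eta_{k+1})$. Then $y_1,y_2\in Y$, and (11) at the indices $k$ and $k+1$ gives
$$\operatorname{far}(y_1)=\operatorname{far}(y_2)=\Delta=\|y_1-y_2\| .\qquad∎$$
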